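\documentclass[12pt]{iopart}
\usepackage{iopams}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\cN}{{\cal N}}
\newcommand{\PD}{{\rm PD}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Ambiguity of the continuation in the replica number]
{On the ambiguity of continuation in the replica number for continuous
random energy models: identical integer moments with and without
analyticity breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which generating functions are compatible with the integer
replicas of the Gaussian random energy model. At a given temperature of
the frozen phase, every convex function of the replica number $n$ with the
correct values at $n=0,1,2,\ldots$ is the thermodynamic limit of a model
with independent, identically distributed energies whose integer moments
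equal the Gaussian ones exactly, at every system size. The Parisi parameter
can be prescribed independently. In particular, one-step replica symmetry
breaking can coexist with a limit that is analytic for all real $n$.
The ambiguity survives the joint use of replicas at two temperatures of the
frozen phase, whereas replicas at three rationally independent inverse
temperatures determine the model. For correlated Gaussian energies, we
classify the limits compatible with the moments of the partition function
whenever the second moment method fails by an exponential factor.
This covers the whole spin glass phase of the zero-field
Sherrington--Kirkpatrick model.
\end{abstract}

\maketitle

\section{Introduction}
In the replica method, the properties of a disordered system of size $N$
are extracted from the moments of its partition function $Z$. One computes
\begin{eqnarray}
\phi(n)=\lim_{N\to\infty}\frac{1}{N}\log\av{Z^n}
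\label{phi}
\end{eqnarray}
for $n=1,2,\ldots$, where $\av{\cdots}$ is the disorder average, extends the
answer to real $n$, and reads off the free energy from the slope at $n=0$.

The extension may fail in two ways. First, the integer moments may admit
several continuations. Van Hemmen and Palmer \cite{vHP} suspected that this
is connected with the failure of the replica symmetric solution of the
Sherrington--Kirkpatrick (SK) model \cite{SK}. Second, the limit (\ref{phi})
may be singular in $n$.

Ogure and Kabashima \cite{OK2004,OK} separated the two effects in discrete
random energy models (REMs). There the energies are bounded, so that
Carlson's theorem \cite{Titchmarsh} excludes the first effect, and an exact
formula for $\av{Z^n}$ exhibits a singularity at the point of one-step
replica symmetry breaking (1RSB). The Gaussian REM \cite{Derrida,GD} has
the same kind of singularity, but Carlson's theorem does not apply to it.
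From this resemblance it was inferred in ref. \cite{OK} that, in a wide
class of REMs, 1RSB originates from analyticity breaking and not from a
multiplicity of continuations.

Some multiplicity is known to exist. The lognormal distribution is not
determined by its moments \cite{Heyde,Chihara,Leipnik}, and Tanaka
\cite{Tanaka} gave moment sequences that do not determine $\av{\log Z}$;
see also ref. \cite{JM}. To our knowledge, neither the full extent of the
ambiguity in the thermodynamic limit nor the number of temperatures needed
to remove it has been determined.

We answer both questions, and thereby show how far the conclusions of
ref. \cite{OK} can be extended. The results are as follows.
\begin{itemize}
\item Fix a temperature in the frozen phase of the Gaussian REM. Any convex
function that agrees with $\phi$ at $n=0,1,2,\ldots$ is the generating
function of another REM, with independent and identically distributed
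(i.i.d.) energies, that has exactly the same integer moments for every $N$.
Its Parisi parameter is arbitrary. Among these models, analyticity breaking
is neither necessary nor sufficient for 1RSB.
\item Let the energy density decay as $\exp(-{\rm const}\,|E|^p)$, with
$1<p<\infty$. Integer replicas at finitely many temperatures of the frozen
phase determine the model for all $N$ if and only if more than $p/(p-1)$
of the inverse temperatures are linearly independent over $\mQ$.
Thus the uniqueness at one temperature that holds for bounded energies
fails for every finite $p$, and the Gaussian model needs exactly three
temperatures.
\item For correlated Gaussian energies, suppose that the limit (\ref{phi})
exists for $n>0$ and that $\phi(2)>2\phi(1)$. Then every convex
interpolation is attained by positive random variables with the same integer
moments as $Z$. For the zero-field SK model, these moments leave the slope
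at $n=0$ ambiguous exactly in the spin glass phase.
\end{itemize}

Section 2 defines the models. Section 3 contains the construction and ends
with the main theorem. Section 4 applies it to analyticity breaking and to
the free energy, and section 5 is a summary. Correlated energies are treated
in \ref{app_gauss}, and two lemmas are proved in \ref{app_lemmas}.

\section{Model definition}
Fix $J>0$ and $1<p<\infty$, and put $q=p/(p-1)$. The energies $\epsilon_A$
of the states $A=1,\ldots,2^N$ are drawn independently from the density
\begin{eqnarray}
P(E)=c_N\exp\left(-N\left|\frac{E}{NJ}\right|^p\right),
\qquad c_N=\frac{N^{-1/q}}{2J\,\Gamma(1+1/p)},
\label{density}
\end{eqnarray}
and $Z(\beta)=\sum_A e^{-\beta\epsilon_A}$. Laplace's method gives
\begin{eqnarray}
\psi(t)=\lim_{N\to\infty}\frac1N\log\av{e^{-t\epsilon_A}}
=(p-1)\left(\frac{J|t|}{p}\right)^q .
\label{psi}
\end{eqnarray}
The ratio $(\log2+\psi(t))/t$ is strictly increasing for
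$t\ge\beta_c=(p/J)(\log2)^{1/q}$, and the frozen phase is $\beta>\beta_c$.
The case $p=2$ is the Gaussian REM. In its frozen phase one has \cite{GD,OK}
\begin{eqnarray}
\phi(n)=\left\{\begin{array}{ll}
\log2+n^2\beta^2J^2/4, & n\ge n_c=\beta_c/\beta,\\
n\beta J\sqrt{\log2}, & 0\le n\le n_c .
\end{array}\right.
\label{REMphi}
\end{eqnarray}

We describe 1RSB through the Gibbs weights $e^{-\beta\epsilon_A}/Z$,
arranged in decreasing order. For $0<m<1$, the Poisson--Dirichlet law
$\PD(m)$ is the law of the ranked, normalized points of a Poisson process
of intensity $mz^{-1-m}dz$ on $(0,\infty)$. A model exhibits 1RSB with
Parisi parameter $m$ if its weights converge to $\PD(m)$. The Gaussian REM
does so with $m=n_c$ \cite{Ruelle,BM}. Convergence of weights always means
convergence in law in the product space $[0,1]^{\mathbb{N}}$.
Under $\PD(m)$ the mean sum of squared weights is $1-m$, so the family
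extends continuously to the deterministic sequences $\PD(0)=(1,0,0,\ldots)$
and $\PD(1)=(0,0,\ldots)$. At these two endpoints replica symmetry is unbroken.

Let $B$ be a finite nonempty set of positive inverse temperatures. We call
real random energies $\{\tilde\epsilon_A\}$ a {\em $B$-twin} of the model if
\begin{eqnarray}
\av{\prod_{a=1}^n e^{-\beta_a\tilde\epsilon_{A_a}}}
=\av{\prod_{a=1}^n e^{-\beta_a\epsilon_{A_a}}}
\label{twin}
\end{eqnarray}
for all $n=1,2,\ldots$, all $\beta_a\in B$ and all states $A_a$.
Its partition function is written $\tilde Z(\beta)$. A twin has the same
moments $\av{Z(\beta_1)\cdots Z(\beta_n)}$ as the original model, even if
the overlaps between replicas are constrained. For i.i.d. energies, equality
of these moments is in fact equivalent to eq. (\ref{twin}), by induction
on $n$. Such moments at two temperatures are used, for example, in
ref. \cite{DM}.

Let $\Lambda=\{0=\lambda_0<\lambda_1<\cdots\}$ be the set of all finite sums
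of elements of $B$, with repetitions allowed, so that $\lambda_1=\min B$.
I.i.d. energies form a twin precisely when
$\av{e^{-t\tilde\epsilon_A}}=\av{e^{-t\epsilon_A}}$ for all $t\in\Lambda$.
Let $r$ be the dimension of the span of $B$ over $\mQ$. Then
\begin{eqnarray}
\cN(t)\equiv\#\{i\ge1:\lambda_i\le t\}\asymp t^r \qquad (t\to\infty).
\label{count}
\end{eqnarray}
The lower bound follows by summing $r$ independent elements of $B$.
The upper bound holds because $B$ generates a free abelian group of rank $r$,
in which the elements of $\Lambda\cap[0,t]$ have coordinates $O(t)$.

\section{Construction of models with exactly the same moments}
\subsection{Two lemmas on zeros}
We write $\hat\mu(t)=\int e^{tx}\mu(dx)$ for a signed measure $\mu$ on $\mR$,
and identify a function with the measure of which it is the density.
In this subsection and the next, $\Lambda$ may be any {\em grid}, meaning a
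sequence $0=\lambda_0<\lambda_1<\cdots$ that tends to infinity with bounded
gaps. The following complementary statements are proved in \ref{app_lemmas}.

\begin{lemma}\label{lem_zero}
Suppose that $\limsup_{t\to\infty}\cN(t)/t^q=\infty$. Let $F$ be continuous
on ${\rm Re}\,z\ge0$ and holomorphic in the interior, with
$|F(z)|\le\exp[C(1+({\rm Re}\,z)^q)]$. If $F$ vanishes on $\Lambda$,
it vanishes identically.
\end{lemma}

\begin{lemma}\label{lem_kernel}
Suppose that $\cN(t)=O(t^q)$, and fix $T\ge1$. For all sufficiently large $L$
there is a real function $w$, vanishing on $(-\infty,L)$, such that
$\hat w(\lambda)=1$ for every $\lambda\in\Lambda$ with $\lambda>T$, and
\begin{eqnarray}
|w(x)|\le\exp\left[-cTL(x/L)^p\right]\qquad(x\ge L).
\label{wbound}
\end{eqnarray}
The constant $c>0$ depends only on $p$.
\end{lemma}

Lemma \ref{lem_zero} settles the case $r>q$. Consider any twin, independent
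or not, at fixed $N$. For $\lambda_{i-1}\le t\le\lambda_i$ we have
$e^{tx}\le1+e^{\lambda_ix}$. Since the gaps are bounded, this gives
$\av{e^{-t\tilde\epsilon_A}}\le e^{C(1+t^q)}$ for all $t\ge0$, with $C$
depending on $N$. By H\"older's inequality, the difference
\begin{eqnarray*}
\av{e^{-\sum_Az_A\tilde\epsilon_A}}-\av{e^{-\sum_Az_A\epsilon_A}}
\qquad({\rm Re}\,z_A\ge0)
\end{eqnarray*}
obeys the growth condition of the lemma in each variable when the others are
fixed. It vanishes when all $z_A\in\Lambda$. Applying the lemma to one variable
at a time, we find that it vanishes identically. The two characteristic
functions are therefore equal, and so are the two laws.

\subsection{Changing a distribution without changing its moments}
Let $\mu_N$ be probability measures on $\mR$, with tails
$G_N(x)=\mu_N((x,\infty))$. We use the following properties, for large $N$
and a constant $C$ independent of $N$.
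\begin{description}
\item[(H1)] $\hat\mu_N(t)\le\exp[CN(1+|t|^q)]$ for all real $t$.
\item[(H2)] $\mu_N(dx)\ge N^{-1}G_N(x)\,dx$ wherever $G_N(x)\le1/2$, and
$\mu_N(dx)\ge e^{-CN(x/N)^p}dx$ on $x\ge CN$.
\item[(H3)] The limit $\psi(t)=\lim N^{-1}\log\hat\mu_N(t)$ exists for $t\ge0$
and is strictly convex on $[\lambda_2,\infty)$. The chord slopes
$s_i=(\psi(\lambda_{i+1})-\psi(\lambda_i))/(\lambda_{i+1}-\lambda_i)$,
$i\ge0$, are strictly increasing.
\end{description}
They hold for the law of $-\epsilon_A$ under eq. (\ref{density}).
Young's inequality gives (H1), and eq. (\ref{psi}) gives (H3).
The inequality $(x+h)^p\ge x^p+h^p$ for $x,h\ge0$ gives
$P(x)\ge2c_NG_N(x)$ for $x\ge0$, and hence the first part of (H2).
The second part is immediate.

\begin{lemma}\label{lem_main}
Assume (H1)--(H3) and $\cN(t)=O(t^q)$. Fix $k\ge2$ and numbers $u_i$ with
\begin{eqnarray}
u_0<s_0<u_1<s_1<\cdots<u_k<s_k .
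\label{interlace}
\end{eqnarray}
Let $\tau_N$ be positive measures supported in $[-C'N,u_kN]$, for a constant
$C'$, such that $\hat\tau_N(\lambda_i)/\hat\mu_N(\lambda_i)\to0$ for
$0\le i\le k$. If the constant $R$ is large enough, then for all large $N$
there is a probability measure
\begin{eqnarray}
\nu_N=\tau_N+\sum_{i=0}^km_i\delta_{u_iN}+\eta_N,
\qquad m_i=e^{N(\psi(\lambda_i)-\lambda_iu_i)+o(N)},
\label{nu}
\end{eqnarray}
with $\hat\nu_N=\hat\mu_N$ on the whole of $\Lambda$. Here
$0\le\eta_N\le2\mu_N$, and $\eta_N$ vanishes on $[-RN,u_kN]$.
\end{lemma}

\noindent{\em Proof.}
We omit the index $N$. By strict convexity we can choose $v$ with
$\max(u_k,\psi'_+(\lambda_k))<v<s_k$, where $\psi'_+$ is the right derivative.
Put $I=[-RN,vN]$ and $\gamma=(s_k-v)(\lambda_{k+1}-\lambda_k)>0$. We take
$R>\max(C,C',|u_0|,|v|)$ and enlarge it in steps 1 and 2. The moments are
matched in three ranges.

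{\em Step 1: the exponents $\lambda_0,\ldots,\lambda_k$.}
Let $i\le k$. The contribution of $x>vN$ to $\hat\mu(\lambda_i)$ is at most
$e^{-\delta vN}\hat\mu(\lambda_i+\delta)$. For small $\delta>0$ this is
$o(\hat\mu(\lambda_i))$, because $\psi'_+(\lambda_k)<v$. The contribution
of $x<-RN$ is at most $e^{-RN}\hat\mu(\lambda_i-1)$, which is negligible
for large $R$ by (H1). Define
\begin{eqnarray*}
\sigma_1=\tau+\sum_{j=0}^km_j\delta_{u_jN}-\mu|_I,
\qquad m_j=z_j\,\hat\mu(\lambda_j)\,e^{-N\lambda_ju_j}.
\end{eqnarray*}
After division by $\hat\mu(\lambda_i)$, the equations
$\hat\sigma_1(\lambda_i)=0$, $0\le i\le k$, read $\sum_jM_{ij}z_j=1-o(1)$.
Here $M_{ii}=1$ and
\begin{eqnarray*}
M_{ij}=\exp\left[N\left(\psi(\lambda_j)+u_j(\lambda_i-\lambda_j)
-\psi(\lambda_i)\right)+o(N)\right].
\end{eqnarray*}
By eq. (\ref{interlace}), $M_{ij}\to0$ for $i\ne j$. The equations therefore
have a solution with $z_j\to1$, and we fix it.

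The measure $\sigma_1$ is supported in $I$. Its negative part is at most
$\mu$, and its transform vanishes at $0$ and at $\lambda_k$. Hence its total
variation is at most 2, and
$\int e^{\lambda_kx}|\sigma_1|(dx)\le2\hat\mu(\lambda_k)$. It follows that
\begin{eqnarray}
\fl\int e^{\lambda_{k+1}x}|\sigma_1|(dx)
\le2\hat\mu(\lambda_k)e^{(\lambda_{k+1}-\lambda_k)vN}
=e^{N(\psi(\lambda_{k+1})-\gamma)+o(N)}.
\label{error}
\end{eqnarray}

{\em Step 2: the exponents up to any fixed $T\ge\max(1,\lambda_{k+1})$.}
Write $\lambda=\lambda_{k+1}$ and use
$\hat\mu(\lambda)=\lambda\int e^{\lambda y}G(y)\,dy$. Since
$G(y)\le e^{-\lambda_ky}\hat\mu(\lambda_k)$, the range $y\le vN+1$
contributes at most $e^{N(\psi(\lambda)-\gamma)+o(N)}$. Since
$G(y)\le e^{-(\lambda+1)y}\hat\mu(\lambda+1)$, the range $y\ge RN$ is also
negligible for large $R$. We now fix $R$; it does not depend on $T$.
The remaining range has length $O(N)$, so it contains a point $y$ with
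$e^{\lambda y}G(y)\ge e^{N\psi(\lambda)-o(N)}$. Step 1 with $i=0$ showed
that $G(vN)\to0$. Thus (H2) gives
\begin{eqnarray}
\mu(dx)\ge e^{-\lambda y+N\psi(\lambda)-o(N)}dx
\qquad\mbox{on }[y-1,y]\subset[vN,RN].
\label{reserve}
\end{eqnarray}

Distinct exponentials are linearly independent on $[-1,0]$. There are
therefore bounded functions $g_j$ supported there, independent of $N$, with
$\hat g_j(\lambda_i)=\delta_{ij}$ whenever $\lambda_i,\lambda_j\le T$. Set
\begin{eqnarray*}
g(x)=\sum_{j>k,\ \lambda_j\le T}
e^{-\lambda_jy}\,\hat\sigma_1(\lambda_j)\,g_j(x-y),
\qquad\sigma_2=\sigma_1-g .
\end{eqnarray*}
Then $\hat\sigma_2=0$ on $\Lambda\cap[0,T]$. As $x\le y$ on the support of
$\sigma_1$, each coefficient in $g$ has modulus at most
$\int e^{\lambda(x-y)}|\sigma_1|(dx)$. Eqs. (\ref{error}) and (\ref{reserve})
give $|g(x)|\,dx\le e^{-\gamma N+o(N)}\mu(dx)$. In particular, $\sigma_2$ is
supported in $[-RN,RN]$ and has total variation at most 3.

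{\em Step 3: all remaining exponents.}
Take $w$ from lemma \ref{lem_kernel} with $L=3RN$. The convolution
$\sigma_2*w$ vanishes for $x<2RN$. For $x\ge2RN$ it involves only values
of $w$ at arguments at least $x/2$, so that
\begin{eqnarray*}
|(\sigma_2*w)(x)|\le3\exp\left[-cT\,2^{-p}(3R)^{1-p}N(x/N)^p\right].
\end{eqnarray*}
Choose $T$ so that $cT2^{-p}(3R)^{1-p}>C$. Then
$|\sigma_2*w|\,dx\le\mu(dx)$ for large $N$, by (H2). Finally put
\begin{eqnarray*}
\nu=\mu+\sigma_2-\sigma_2*w .
\end{eqnarray*}
The difference $\hat\nu-\hat\mu=\hat\sigma_2(1-\hat w)$ vanishes on $\Lambda$,
including at $0$. Eq. (\ref{nu}) holds with
$\eta=\mu|_{\mR\setminus I}-g-\sigma_2*w$. The last two terms are densities
with disjoint supports in $[vN,\infty)$, and each is dominated in absolute
value by $\mu$. Hence $0\le\eta\le2\mu|_{\mR\setminus I}$. \hfill$\square$

\medskip
We record two consequences. By (H1), $\hat\nu_N(t)\le e^{O(N)}$ for each
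fixed real $t$. Moreover, for $t\le\lambda_k$,
\begin{eqnarray}
\fl\int_{x>u_kN}e^{tx}\eta_N(dx)
\le2e^{(t-\lambda_k)u_kN}\hat\mu_N(\lambda_k)=m_k\,e^{tu_kN+o(N)}.
\label{righttail}
\end{eqnarray}

\subsection{Polygonal approximation}\label{sec_polygon}
Let $\chi:\mR\to\mR$ be convex, with $\chi(0)=0$, and suppose that its chord
slopes $\bar s_i$ on the grid are strictly increasing. Given $k\ge2$,
we approximate $\chi$ by the maximum $\chi_k$ of finitely many lines of two
kinds.

The {\em touching} lines are $\chi(\lambda_i)+u_i(t-\lambda_i)$,
$0\le i\le k$, where $u_0<\bar s_0<u_1<\cdots<u_k<\bar s_k$. Since
$\bar s_{i-1}\le\chi'_+(\lambda_i)\le\bar s_i$ (with $\bar s_{-1}=-\infty$),
each $u_i$ can be taken arbitrarily close to $\chi'_+(\lambda_i)$.
The {\em free} lines are supporting lines of $\chi$ at the points of a fine
mesh of $[-\lambda_{k-1},\lambda_{k-1}]$, lowered by a small positive constant.
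They lie strictly below $\chi$, and their slopes are at most
$\bar s_{k-1}<u_k$. These choices can be made so that
\begin{eqnarray}
|\chi_k(t)-\chi(t)|\le1/k\qquad(|t|\le\lambda_{k-1}).
\label{polygon}
\end{eqnarray}
We discard repetitions, and then all lines that are nowhere the unique
maximum. This does not change $\chi_k$. No touching line is lost, because
the $i$th one is the unique maximum at $\lambda_i$.

\subsection{Twins with a prescribed thermodynamic limit}
We return to the model (\ref{density}), with $\mu_N$ the law of $-\epsilon_A$
and $\Lambda$ generated by $B$. Assume that $r\le q$ and
\begin{eqnarray}
\frac{\log2+\psi(\lambda_1)}{\lambda_1}
<\frac{\log2+\psi(\lambda_2)}{\lambda_2}.
\label{cond}
\end{eqnarray}
Let $\chi:\mR\to\mR$ be a convex function satisfying
\begin{eqnarray}
\chi(0)=0,\qquad\chi(\lambda_i)=\log2+\psi(\lambda_i)\quad(i\ge1).
\label{data}
\end{eqnarray}
Then $\bar s_i=s_i$ for $i\ge1$, and $s_0<\bar s_0<s_1$ by eq. (\ref{cond}).
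Thus section \ref{sec_polygon} applies.

Fix $k$ and $0<\theta<\lambda_1$. List the lines of $\chi_k$ in order of
increasing slope as $a_j+v_jt$, $-l\le j\le l'$, where $j=0$ is the line that
touches at the origin. Then $v_0=u_0$, $v_{l'}=u_k$, $a_0=0$, and $a_j<0$ for
$j\ne0$. Consecutive lines with $j\le0$ cross at negative $t$, so that
$a_0>a_{-1}>\cdots>a_{-l}$. Put $Q_j=-Na_{-j-1}$ for $0\le j<l$, and $Q_l=N^2$.
We define $2^N\tau_N$, which will be a mean density of states, as the sum of
\begin{itemize}
\item an atom of mass $e^{Na_j}$ at $v_jN$ for each free line with $j>0$;
\item the density $\theta e^{-\theta(x-v_0N)}$ on
$-\theta^{-1}\log Q_0\le x-v_0N\le\sqrt N$, whose mass is $Q_0-o(1)$;
\item an atom of mass $Q_j-Q_{j-1}$ at $v_{-j}N$ for each $1\le j\le l$.
\end{itemize}
The total mass of $\tau_N$ tends to zero. For $1\le i\le k$, the free lines
and the line $v_0t$ are strictly below $\log2+\psi(\lambda_i)$ at
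$t=\lambda_i$. Hence $\hat\tau_N(\lambda_i)=o(\hat\mu_N(\lambda_i))$ for
$0\le i\le k$.

We apply lemma \ref{lem_main} with the slopes $u_*,u_1,\ldots,u_k$, where
$u_0$ has been replaced by a number
\begin{eqnarray}
u_*<\min\left(s_0,\ v_{-l}-\lambda_1^{-1}\log2\right),
\label{ustar}
\end{eqnarray}
and with $R>|u_*|$. Let $x_A=-\tilde\epsilon_A$ be i.i.d. with the resulting
law $\nu_N$. This is a $B$-twin. For $i\ge1$ we have
$2^Nm_i=e^{N(\chi(\lambda_i)-\lambda_iu_i)+o(N)}$. Therefore every line with
$j>0$, whether free or touching, corresponds to an atom at $v_jN$ with mean
occupation $e^{Na_j+o(N)}$. We call the support of the piece attached to
line $j$ the $j$th level.

{\em The minimum energy.}
Let $X=\max_Ax_A$. By eq. (\ref{righttail}) with $t=0$, the mean number of
states above level 0 is $o(1)$. A set with mean occupation $Q\le2N^2$ is
empty with probability $(1-2^{-N}Q)^{2^N}=(1+o(1))e^{-Q}$. Thus $X$ lies
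below level $-j$ with probability $(1+o(1))e^{-Q_j}$, for $0\le j\le l$.
For $j>0$, the probability that $X=v_jN$ is $1-o(1)$ times the mean
occupation of that atom. Consequently
\begin{eqnarray*}
\fl\Pr(X\in\mbox{level }j)=e^{Na_j+o(N)}\quad(-l\le j\le l'),
\qquad\Pr(X\le u_*N)\le2e^{-N^2}.
\end{eqnarray*}
By the Cauchy--Schwarz inequality, the event $X\le u_*N$ contributes at most
$(2e^{-N^2}2^N\hat\nu_N(2t))^{1/2}$ to $\av{e^{tX}}$, which is negligible.
The only other possibility is $X>u_kN$. For $t\le\lambda_k$ it contributes
at most $e^{N\chi_k(t)+o(N)}$, by eq. (\ref{righttail}). We conclude that
\begin{eqnarray}
\frac1N\log\av{e^{tX}}\to\max_j(a_j+v_jt)=\chi_k(t)\qquad(t\le\lambda_k).
\label{maxlimit}
\end{eqnarray}

{\em The moments.}
For $\beta\in B$ write $\tilde Z(\beta)=e^{\beta X}U$, where $1\le U\le2^N$.
If $X>u_*N$, then $X\ge v_{-l}N-O(\log N)$. By eq. (\ref{ustar}), the states
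with $x_A\le u_*N$ then contribute at most 1 to $U$ for large $N$. The number
of other states is binomial with mean $N^2+o(1)$. Together with the bound on
$\Pr(X\le u_*N)$, this shows that $\av{U^b}=e^{o(N)}$ for every real $b$.
For real $n$ and any $\rho>1$, H\"older's inequality now yields
\begin{eqnarray*}
e^{-o(N)}\av{e^{n\beta X/\rho}}^{\rho}\le\av{\tilde Z(\beta)^n}
\le e^{o(N)}\av{e^{\rho n\beta X}}^{1/\rho}.
\end{eqnarray*}
Using eq. (\ref{maxlimit}) and letting $\rho\downarrow1$, we obtain
$N^{-1}\log\langle\tilde Z(\beta)^n\rangle\to\chi_k(n\beta)$ for
$n\beta<\lambda_k$. By convexity, the convergence is uniform on
$|n\beta|\le\lambda_{k-1}$.

{\em The Gibbs weights.}
On each half-line $[-K,\infty)$, the mean measure of the independent points
$x_A-v_0N$ converges in total variation to $\theta e^{-\theta y}dy$. These
points thus converge there to the Poisson process with that intensity.
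By eq. (\ref{ustar}), the mean contribution of the points below $-K$ to
$e^{-\beta v_0N}\tilde Z(\beta)$ is at most
$\theta(\beta-\theta)^{-1}e^{-(\beta-\theta)K}+o(1)$. The map
$y\mapsto e^{\beta y}$ turns the intensity into $mz^{-1-m}dz$ with
$m=\theta/\beta$. Letting $N\to\infty$ and then $K\to\infty$, we see that
the weights converge to $\PD(\theta/\beta)$.

{\em Removal of the approximation.}
Given any $\theta\in[0,\lambda_1]$, choose $\theta_k\in(0,\lambda_1)$ tending
to $\theta$, and carry out the construction for $(k,\theta_k)$.
By eq. (\ref{polygon}), there are $N_2<N_3<\cdots$ such that, for $N\ge N_k$,
the $k$th twin exists and has the following two properties for every
$\beta\in B$. Its generating function is within $2/k$ of $\chi(n\beta)$ on
$|n\beta|\le\lambda_{k-1}$. The law of its weights is within $1/k$ of
$\PD(\theta_k/\beta)$, in a fixed metric for weak convergence.
We use the $k$th twin for $N_k\le N<N_{k+1}$, and the original model for
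$N<N_2$. This completes the proof of our main theorem.

\begin{theorem}\label{thm_REM}
Consider the REM (\ref{density}), and let $B$ be a finite set of positive
inverse temperatures whose span over $\mQ$ has dimension $r$.

(i) If $r>p/(p-1)$, then for each $N$ every $B$-twin has the same law as the
original model.

(ii) Suppose that $r\le p/(p-1)$ and that eq. (\ref{cond}) holds, as it does
whenever $\min B\ge\beta_c$. Let $\chi:\mR\to\mR$ be any convex function
satisfying eq. (\ref{data}), and let $0\le\theta\le\min B$. Then there are
$B$-twins with i.i.d. energies, one for each $N$, such that
\begin{eqnarray}
\lim_{N\to\infty}\frac1N\log\av{\tilde Z(\beta)^n}=\chi(n\beta)
\qquad(n\in\mR,\ \beta\in B),
\label{main}
\end{eqnarray}
and whose Gibbs weights at each $\beta\in B$ converge to $\PD(\theta/\beta)$.
\end{theorem}

We add three comments. The first concerns earlier work. Part (i) is a count
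of zeros of the classical kind \cite{Titchmarsh}; the exponent 2 also occurs
in Zalik's theorem on the completeness of Gaussian translates \cite{Zalik}.
For $p=2$ and one temperature, particular twins are already provided by the
lattice distributions with lognormal moments \cite{Chihara,Leipnik}.
Step 1 of lemma \ref{lem_main} rests on the familiar idea that sufficiently
log-convex sequences are moment sequences; compare ref. \cite{Boas} and, for
finitely many moments on the exponential scale, ref. \cite{BRSVY}.
That an exponential density of low-lying states produces 1RSB is also well
known \cite{Ruelle,BM}. What is added here is the exact matching of infinitely
many moments, up to and including the critical density, with control of all
the large deviations.

The second comment is that the theorem is sharp for $B=\{\beta\}$. Any finite
limit of generating functions of twins is convex and equals $\phi$ at
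$n=0,1,2,\ldots$, so part (ii) lists all such limits. Moreover,
$\phi(2)=\max(2\phi(1),\log2+\psi(2\beta))$, so eq. (\ref{cond}) is equivalent
to $\phi(2)>2\phi(1)$. If it fails, convexity forces the generating function
of every sequence of twins to tend to $n\phi(1)$ on $0\le n\le2$.

The third is that the energy distribution of a twin depends on $N$ and on $B$,
and is in general far from Gaussian. By part (i), the dependence on $B$ cannot
be removed.

\section{Applications}
In this section we take $p=2$ and $B=\{\beta\}$, and write
$\tilde\phi(n)=\chi(n\beta)$. Eq. (\ref{cond}) becomes $\beta>\beta_c/\sqrt2$.

\subsection{Breaking of analyticity and breaking of replica symmetry}
Let $\beta>\beta_c$, and define the entire function
\begin{eqnarray}
\fl\tilde\phi(n)=\frac{n^2\beta^2J^2}{4}
+\left(\frac{1+n}{2}
-\frac1\pi\int_0^{\pi/2}\frac{\sin^2((n-1)x)}{\sin^2x}\,dx\right)\log2 .
\label{entire}
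\end{eqnarray}
For integer $n$, Fej\'er's integral gives the value $\pi|n-1|/2$ for the
integral. Hence $\tilde\phi(0)=0$, and $\tilde\phi(n)=\log2+n^2\beta^2J^2/4$
for $n=1,2,\ldots$. Since $\int_0^{\pi/2}x^2\sin^{-2}x\,dx=\pi\log2$, we have
for all real $n$
\begin{eqnarray*}
\tilde\phi''(n)\ge\frac{\beta^2J^2}{2}-2(\log2)^2>2(1-\log2)\log2>0 .
\end{eqnarray*}
Theorem \ref{thm_REM} therefore applies, and we choose $\theta=\beta_c$.
The result is a REM with i.i.d. energies that has the same integer moments as
the Gaussian REM at every size, and the same limiting 1RSB weights $\PD(n_c)$.
Its limiting generating function, eq. (\ref{entire}), is nevertheless analytic
on the whole real axis. We assert the convergence only for real $n$, and make
no claim about complex zeros at finite $N$.

For the converse, take for $\tilde\phi$ the function (\ref{REMphi}), extended
linearly to $n<0$, and choose $\theta=0$. This twin has exactly the singularity
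of the Gaussian REM at $n_c$. Its Gibbs measure, however, concentrates on a
single state, so that replica symmetry is unbroken. Other values of $\theta$
give 1RSB with a Parisi parameter different from $n_c$.

These examples do not affect the calculations of ref. \cite{OK} for the two
models treated there. They show that the link between analyticity breaking
and 1RSB does not extend to all REMs with i.i.d. energies, even when all their
integer moments at the given temperature are those of the Gaussian model.

\subsection{Range of the free energy}
Suppose that $\phi(2)>2\phi(1)$. Let $\ell$ be the piecewise linear
interpolation of $\phi(1),\phi(2),\ldots$, with its first segment extended to
the left. Then $\ell(0)<0$. For any $f\le\phi(1)$, the function
\begin{eqnarray}
\tilde\phi(n)=\max(fn,\ \ell(n))
\label{anyf}
\end{eqnarray}
is convex, agrees with $\phi$ at $n=0,1,2,\ldots$, and equals $fn$ near $n=0$.
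For twins with this limit, the inequalities of Markov and Jensen show that
$N^{-1}\log\tilde Z\to f$ in probability and
$N^{-1}\langle\log\tilde Z\rangle\to f$. Thus, for the Gaussian REM with
$\beta>\beta_c/\sqrt2$, the exact integer moments of all orders imply nothing
about $f$ beyond the annealed bound $f\le\phi(1)$.

Theorem \ref{thm_gauss} of \ref{app_gauss} gives the corresponding statement
for the zero-field SK model, whose energies are
$-(2N)^{-1/2}\sum_{i,j}g_{ij}S_iS_j$ with $S_i=\pm1$ and independent standard
Gaussian $g_{ij}$. The limit (\ref{phi}) exists for all real $n$
(ref. \cite{Chen}, proposition 1). Summing over the overlap $x$ of two replicas
gives
\begin{eqnarray*}
\fl\phi(2)-2\phi(1)=\max_{|x|\le1}\left(\frac{\beta^2x^2}{2}-{\cal I}(x)\right),
\qquad{\cal I}(x)=\sum_\pm\frac{1\pm x}{2}\log(1\pm x).
\end{eqnarray*}
Since ${\cal I}(x)\ge x^2/2$ and ${\cal I}(x)=x^2/2+O(x^4)$, this is positive
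exactly when $\beta>1$. For $\beta\le1$, convexity shows that all positive
random variables with the SK integer moments have $\tilde\phi(n)=n\phi(1)$
on $[0,2]$. For $\beta>1$, every slope $f\le\phi(1)$ at the origin is attained
by such variables.

In this sense the ambiguity suspected in ref. \cite{vHP} sets in precisely at
the spin glass transition of the SK model. The coincidence is not general:
in the Gaussian REM the ambiguity sets in at $\beta_c/\sqrt2$, inside the
replica symmetric phase. The statement for the SK model concerns only the
moments of $Z$. We do not claim that the alternative distributions come from
independent couplings, or that they reproduce moments with constrained overlaps.

\section{Summary}
The uniqueness of the continuation in discrete REMs does not extend to any of
the densities (\ref{density}). At one temperature with $\phi(2)>2\phi(1)$,
the exact integer moments restrict the limiting generating function only
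through convexity, and they do not restrict the Parisi parameter at all.
In the frozen phase, uniqueness is restored by $\lfloor p/(p-1)\rfloor+1$
rationally independent inverse temperatures, and by no smaller number.
For the frozen Gaussian REM, the construction gives models with identical
integer moments in which analyticity breaking and 1RSB occur separately.

\appendix
\section{Correlated Gaussian energies}\label{app_gauss}
Let the $2^N$ energies be jointly Gaussian with arbitrary correlations.
Assume that $|\av{\epsilon_A}|\le CN$ and
$N/C\le\max_A{\rm Var}(\epsilon_A)\le CN$. We fix $\beta>0$, put $p=q=2$, and
let $\mu_N$ be the law of $\log Z$, so that $\hat\mu_N(n)=\av{Z^n}$. Now
$\Lambda$ is any grid of real replica numbers. We verify (H1)--(H3), enlarging
$C$ as necessary.

Property (H1) follows from $Z^t\le2^{Nt}\sum_Ae^{-t\beta\epsilon_A}$ for
$t\ge0$ and $Z^t\le e^{-t\beta\epsilon_1}$ for $t\le0$.

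For (H2), note that $\log Z$ is a convex function of a standard Gaussian
vector, with Lipschitz constant at most
$\kappa_N=\beta\max_A{\rm Var}(\epsilon_A)^{1/2}=O(\sqrt N)$.
Let $\Phi$ be the standard normal distribution function. The Gaussian
isoperimetric inequality \cite{Borell} states that the $h$-neighbourhood of a
set of measure $\Phi(z)$ has measure at least $\Phi(z+h)$. Defining $z(x)$ by
$G_N(x)=1-\Phi(z(x))$, we obtain
$\mu_N((x,x+h])\ge\Phi(z(x)+h/\kappa_N)-\Phi(z(x))$, and hence
\begin{eqnarray*}
\mu_N(dx)\ge\kappa_N^{-1}\Phi'(z(x))\,dx .
\end{eqnarray*}
As $\Phi'(z)\ge(1-\Phi(z))/2$ for $z\ge0$, the first part of (H2) follows.
For $x\ge CN$ we have $G_N(x)\le1/2$ by (H1). We also have
$G_N(x)\ge\Pr(-\beta\epsilon_A>x)\ge e^{-Cx^2/N}$ there, where $A$ is a state
of maximal variance. This gives the second part.

For (H3), assume that $\phi(n)$ exists for $n>0$ and that
\begin{eqnarray}
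\phi(\lambda_1)/\lambda_1<\phi(\lambda_2)/\lambda_2 ,
\label{condG}
\end{eqnarray}
which is the inequality $s_0<s_1$. We use a theorem of Chen
(ref. \cite{Chen}, theorem 1): if $F$ is a convex function of a standard
Gaussian vector and $\av{e^{tF}}<\infty$ for all $t>0$, then
$t^{-1}\log\av{e^{tF}}$ is convex in $t$. It follows that $\xi(t)=\phi(t)/t$
is convex on $(0,\infty)$. By eq. (\ref{condG}), $\xi'_+>0$ on
$[\lambda_2,\infty)$, so $\phi'_+=\xi+t\xi'_+$ is strictly increasing there.
Therefore $s_1\le\phi'_+(\lambda_2)<s_2<s_3<\cdots$, and (H3) holds with
$\psi=\phi$.

\begin{theorem}\label{thm_gauss}
For the Gaussian systems just defined, call a positive random variable
$\tilde Z$ admissible if $\langle\tilde Z^n\rangle=\av{Z^n}$ for all $n$ in a
grid $\Lambda$.

(i) If $\limsup_{t\to\infty}\cN(t)/t^2=\infty$, then for each $N$ every
admissible $\tilde Z$ has the law of $Z$.

(ii) Suppose that $\cN(t)=O(t^2)$, that $\phi(n)$ exists for $n>0$, and that
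eq. (\ref{condG}) holds. A function $\chi:\mR\to\mR$ is the pointwise limit of
$N^{-1}\log\langle\tilde Z^n\rangle$ for some sequence of admissible variables
if and only if it is convex and equals $\phi$ on $\Lambda$.
\end{theorem}

\noindent{\em Proof.}
For (i), apply lemma \ref{lem_zero} to
$F(z)=\langle\tilde Z^z\rangle-\av{Z^z}$. The growth condition follows from
(H1) and the bounded gaps, as in section 3.1.

In (ii), necessity follows from H\"older's inequality. For sufficiency, take
$\chi_k$ from section \ref{sec_polygon}, and let $\tau_N$ be the sum of
$e^{Na}\delta_{uN}$ over its free lines $a+ut$. Lemma \ref{lem_main} applies
with the slopes $u_0,\ldots,u_k$ of the touching lines. Let $\log\tilde Z$ have
the resulting law $\nu_N$. The first two terms of eq. (\ref{nu}) contribute
$e^{N\chi_k(t)+o(N)}$ to $\hat\nu_N(t)$. For $|t|\le\lambda_k$, the right part
of $\eta_N$ contributes no more than this on the exponential scale, by
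eq. (\ref{righttail}). The left part contributes at most
$2e^{-RN}\hat\mu_N(t-1)$, which is negligible for large $R$. Thus
$N^{-1}\log\hat\nu_N\to\chi_k$ on $|t|\le\lambda_k$. Letting $k$ grow slowly
with $N$, as in section 3.4, finishes the proof. \hfill$\square$

\medskip
For example, the replica numbers $j^{0.49}$, $j=0,1,2,\ldots$, always determine
the law of $Z$. The numbers $\sqrt{1+j/1000}$ include all positive integers and
have gaps tending to zero, yet they do not determine the free energy of the
frozen Gaussian REM.

\section{Proofs of lemmas \ref{lem_zero} and \ref{lem_kernel}}
\label{app_lemmas}
{\em Proof of lemma \ref{lem_zero}.}
On the strip $0\le{\rm Re}\,z\le W$, the function $F(z)e^{-CW^{q-1}z}$ is
bounded in modulus by $e^C$. For $0<\lambda\le W/2$, put
\begin{eqnarray*}
H_\lambda(z)=\frac{\sin(\pi(\lambda-z)/2W)}{\sin(\pi(\lambda+z)/2W)} .
\end{eqnarray*}
This function has modulus 1 on the boundary of the strip, and its modulus tends
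to 1 at infinity. It has no pole in the strip, and its only zero there is a
simple one at $\lambda$. For $0<a<\lambda$,
\begin{eqnarray*}
0<H_\lambda(a)\le\frac{1-\tan(\pi a/2W)}{1+\tan(\pi a/2W)}\le e^{-\pi a/W}.
\end{eqnarray*}
Divide $F(z)e^{-CW^{q-1}z}$ by the product of the $H_\lambda$ over
$\lambda\in\Lambda\cap(a,W/2]$. The maximum principle for bounded holomorphic
functions on a strip gives
\begin{eqnarray*}
|F(a)|\le\exp\left[C+CaW^{q-1}
-\frac{\pi a}{W}\left(\cN(W/2)-\cN(a)\right)\right].
\end{eqnarray*}
The right side tends to zero along a suitable sequence $W\to\infty$.
Hence $F(a)=0$ for every $a>0$, and $F$ vanishes identically. \hfill$\square$

\medskip\noindent
{\em Proof of lemma \ref{lem_kernel}.}
Choose $D>0$ with $\cN(t)\le Dt^q$ for $t\ge1$. For $j\ge0$ put
\begin{eqnarray*}
T_j=2^jT,\qquad L_j=2^{(q-1)j}L,\qquad K_j=\lceil DT_{j+1}^q\rceil .
\end{eqnarray*}
The block $\Lambda_j=\Lambda\cap(T_j,T_{j+1}]$ has at most $K=K_j$ points.
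We first construct a small function whose transform equals 1 on this block.

For $h>0$ let
${\cal P}(z)=\prod_{\lambda\in\Lambda_j}(1-e^{-h(\lambda-T_j)}z)$, and let
${\cal Q}$ be the Taylor polynomial of $1/{\cal P}$ at 0 up to degree $K-1$.
Then
\begin{eqnarray*}
1-{\cal P}(z){\cal Q}(z)=\sum_{i=K}^{2K-1}d_i(h)z^i .
\end{eqnarray*}
The coefficients of ${\cal P}$ are dominated in absolute value by those of
$(1+z)^K$, which sum to $2^K$. Those of ${\cal Q}$ are dominated by the first
$K$ coefficients of $(1-z)^{-K}$, which sum to ${2K-1\choose K-1}\le4^K$. Thus
$\sum_i\sup_h|d_i(h)|\le8^K$. This estimate needs no separation between the
points of $\Lambda_j$.

Substituting $z=e^{h(t-T_j)}$ shows that the signed measure
$\sum_id_i(h)e^{-ihT_j}\delta_{ih}$ has transform 1 on $\Lambda_j$. Average it
over $h$ uniformly distributed in $[L_j/K,2L_j/K]$. Each atom is spread over a
subinterval of $[L_j,4L_j]$ of length at least $L_j\ge1$. We obtain a function
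$b_j$ supported in $[L_j,4L_j]$, with
\begin{eqnarray*}
\hat b_j=1\ \mbox{ on }\Lambda_j,\qquad|b_j|\le8^{K_j}e^{-L_jT_j}.
\end{eqnarray*}
Now $L_jT_j=2^{qj}LT$, whereas $K_j\le2^{qj}(D(2T)^q+1)$. For large $L$, both
$\|b_j\|_\infty$ and $\|b_j\|_1$ are therefore at most
$\frac12\exp(-2^{qj}LT/2)$ for all $j$, and $\prod_j(1+\|b_j\|_1)\le2$. Define
\begin{eqnarray*}
w=\sum_{j\ge0}b_j*(\delta_0-b_0)*\cdots*(\delta_0-b_{j-1}).
\end{eqnarray*}
The $j$th term is bounded by $\exp(-2^{qj}LT/2)$. It is supported in
$[L_j,\kappa L_j]$, where $\kappa=4/(1-2^{1-q})$. Since $(q-1)p=q$, we have
$2^{qj}=(L_j/L)^p\ge(x/\kappa L)^p$ on this support. The sum of the absolute
values of the terms is thus at most
\begin{eqnarray*}
\exp\left[-\frac{LT}{4}\left(\frac{x}{\kappa L}\right)^p\right]
\sum_{j\ge0}\exp(-2^{qj}LT/4).
\end{eqnarray*}
For large $L$ the last sum is at most 1, which proves eq. (\ref{wbound}) with
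$c=1/(4\kappa^p)$. As $p>1$, the same bound allows the transform to be taken
term by term. The series telescopes to $1-\hat w=\prod_j(1-\hat b_j)$, which
vanishes on every block $\Lambda_j$. \hfill$\square$

\end{document}
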